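\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Rate of Concentration of Geodesics in Subcritical Directed Bernoulli Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider directed last passage percolation on an $n\times n$ grid, with i.i.d.\ Bernoulli vertex weights whose parameter is below the oriented percolation threshold. With no curvature assumption, and for every $h$ with $(\ln n)^{112}\ll h\ll n$, we find, up to a factor $1+o(1)$, the narrowest cylinder around the diagonal containing all the geodesics with probability at least $1-e^{-h}$. It is $\{|x-y|<qn\}$, where $nJ(q)=h$ and $J$ is a section of the upper tail rate function of the passage time. If moreover the shape function has curvature power $1<\kappa<\infty$ at $(1,1)$, then $J(q)\ge cq^{2\kappa-1}$.
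\end{abstract}

\section{Introduction}

The KPZ picture of planar first and last passage percolation predicts that a geodesic of length $n$ wanders a distance $n^{\xi}$ from the straight line, with $\xi=2/3$. It also predicts that a larger distance $W$ is reached with probability $\exp(-\Theta(W^3/n^2))$. The exponent is known in solvable models \cite{Jo}, while for general weights the classical bound is $\xi\le3/4$ in directions of curvature \cite{NP}. For directed Bernoulli percolation, Houdr\'e and Xu \cite[Theorem 2.5]{HX} assume that the shape function has a finite curvature power $\kappa$ at $(1,1)$. They confine the geodesics to a cylinder of width $O(n^{(2\kappa+2)/(2\kappa+3)}\sqrt{\ln n})$, outside an event of probability $\exp(-cn^{1/(2\kappa+3)}\ln n)$.

Work on the exponents has recently moved quickly. A power saving in the variance of a rotationally invariant model is proved in \cite{BSS}. Spece \cite{Sp1,Sp2} reports on unrefereed drafts which state a variance bound $O(n^{2/3})$ for such models, and uniform curvature for undirected planar first passage percolation. We have not seen these drafts and use no result from them.

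Less is known about the exact cost of leaving a cylinder. For exponential weights, Agarwal and Basu \cite{AB} obtain the leading constant for the midpoint of the geodesic, using exact solvability. For general weights, the closest work is that of Alberts, Basu, Groathouse and Shen \cite{ABGS}. They treat deviations of the midpoint of order $n$ and express the rate through the upper tail rate function of the passage time. The form of the rate below, and the idea of planting a heavy path to attain it, are theirs.

Our main result is that, for subcritical Bernoulli weights, this rate is exact at all smaller scales too, as long as the cost exceeds a power of $\ln n$. No curvature assumption is needed. In that range of probabilities, the resulting cylinder cannot be narrowed by any constant factor. Our second result bounds the rate under one half of the assumption of \cite{HX}. For $\kappa=2$, the probability of reaching distance $W$ is then at most $\exp(-cW^3/n^2)$, once $W$ exceeds $n^{2/3}$ by a logarithmic factor. We claim no priority for the exponent $2/3$ itself.

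Here is the model. The weights $w(v)$, $v\in\Z^2$, are independent, with $\P(w(v)=1)=s=1-\P(w(v)=0)$ and $0<s<1$. For $v=(x,y)$, call $|v|=x+y$ its \emph{level} and $j(v)=x-y$ its \emph{offset}. Paths have steps $\mathbf e_1$ or $\mathbf e_2$, and the weight $T(\pi)$ of a path omits its first vertex. Let $T(u,v)$ be the largest weight of a path from $u$ to $v$, and $T(v)=T(0,v)$. A maximizing path is a \emph{geodesic}. With $\pi$ ranging over the geodesics from $(0,0)$ to $(n,n)$, set
\[
D_n^+=\max_\pi\max_{v\in\pi}|j(v)|,\qquad D_n^-=\min_\pi\max_{v\in\pi}|j(v)|.
\]

Section \ref{sec:prelim} introduces the rate function, shows that it gives upper tail probabilities up to a polynomial factor, and states the two theorems. Section \ref{sec:proofs} proves the first by an entropy argument and the second by comparing passage times from two sources. Section \ref{sec:end} covers first passage percolation and lists what is not proved.

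\section{Preliminaries and Main Results}\label{sec:prelim}

The shape function $g(v)=\lim_n\E T(\lfloor nv\rfloor)/n$ is concave, homogeneous and symmetric on $\R_+^2$ \cite{Ma}. Put $g_\perp(q)=g(1-q,1+q)$ and $\gamma=g(1,1)/2$. Changing the weights on one level changes $T(v)$ by at most $1$. Superadditivity and Hoeffding's martingale inequality thus give
\begin{equation}\label{eq:hoef}
\E T(v)\le g(v)\le\gamma|v|,\qquad \E e^{\beta(T(v)-\E T(v))}\le e^{\beta^2|v|/8}\quad(\beta\in\R).
\end{equation}
\emph{We assume throughout that $\gamma<1$.} This holds exactly when $s$ is below the threshold $s_c$ of oriented site percolation, while for $s>s_c$ the function $g_\perp$ is constant near $0$ (see \cite[Theorem 2.2]{JRS}). Centered weights are written
\[
X(\pi)=T(\pi)-\gamma\cdot(\text{number of steps of }\pi),\qquad X(u,v)=T(u,v)-\gamma|v-u|,
\]
and $X(v)=X(0,v)$. Always $n\ge3$. Positive constants $c,C$ may change from line to line. They depend only on $s$ and, when \eqref{eq:curv} below is assumed, on that assumption.

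Let $\mathcal C=\{(v,r)\in\R_+^2\times\R:r\le|v|\}$. At its integer points put $p(v,r)=\P(T(v)\ge r)$. Concatenation gives $p(z+z')\ge p(z)p(z')$. For $z\in\mathcal C$ define
\[
I(z)=\inf\Big\{\sum_i\alpha_i\ln\frac1{p(z_i)}:\ z=\sum_i\alpha_iz_i,\ \alpha_i\ge0,\ z_i\in\mathcal C\cap\Z^3\Big\},
\]
the sums being finite. This function is subadditive and homogeneous, hence convex, and continuous in the interior of $\mathcal C$. It is symmetric in the coordinates of $v$ and non-decreasing in $r$. Also $I(v,0)=0$ and $0\le I(v,r)\le|v|\ln(1/s)$.

At an integer point the $\alpha_i$ may be taken rational. Clearing denominators and using Fekete's lemma, $I(z)=-\lim_kk^{-1}\ln p(kz)$. So $I$ is the upper tail rate function. We use two of its sections:
\[
J(q)=I\big((1+q,1-q),2\gamma\big),\quad|q|<1;\qquad
\iota(a)=I\big((1,1),2\gamma+a\big),\quad a\le2-2\gamma.
\]
In words, $J(q)$ is the cost of making a tilted direction as good as the diagonal. Both sections are convex, and $J$ is even. By \eqref{eq:hoef} and continuity, $J(0)=\iota(0)=0$. By \eqref{eq:hoef} and convexity,
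\begin{equation}\label{eq:crude}
(g_\perp(0)-g_\perp(q))^2\le J(q)\le Cq,\qquad a^2\le\iota(a)\le Ca,
\end{equation}
for $0\le q<1$ and $0\le a<2-2\gamma$. Since $g_\perp$ is not constant \cite[Proposition 2.3]{HX}, $J$ is not identically zero.

Our first step compares $p$ with $I$ at finite size. Rearranging pieces of a long path goes back to Alexander \cite{Al}, and choosing the cuts topologically to Burago \cite{Bu}. We use Alon's necklace theorem \cite{Alon}: if a string of beads has $d$ colors and the number of beads of each color is divisible by $k$, then after at most $d(k-1)$ cuts the pieces can be sorted into $k$ groups which share every color equally.

\begin{prop}\label{prop:neck}
For every integer point $(v,r)\in\mathcal C$ with $v\ne0$,
\[
s^3(|v|+3)^{-12}e^{-I(v,r)}\le p(v,r)\le e^{-I(v,r)}.
\]
\end{prop}

\begin{proof}
Only the lower bound for $r\ge1$ needs proof. Let $t=|v|$. If $T(v)=r'-1<t$, turn a zero of a geodesic into a one. Then $T(v)=r'$ and the changed vertex lies on every new geodesic, so this map is at most $t$ to one. Hence
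\begin{equation}\label{eq:flip}
p(v,r'-1)\le\Big(1+t\,\frac{1-s}s\Big)p(v,r')\le\frac ts\,p(v,r')\qquad(r'\le t).
\end{equation}

Suppose that a path from $0$ to $kv$ has weight at least $kr$, and mark $kr$ of its ones. Encode each step by a bead of color $\mathbf e_1$ or $\mathbf e_2$, followed by a bead of a third color if the step ends at a marked vertex. Apply the necklace theorem. Whenever a cut falls just before a bead of the third color, move it just after that bead.

The path is now divided into $3k$ consecutive, possibly empty, pieces, with displacements $v_i$ and with $r_i$ marked vertices. Each of the $k$ groups $G$ satisfies
\[
\sum_{i\in G}v_i=v,\qquad\sum_{i\in G}r_i\ge r-m_G,\qquad\text{where }m_G\ge0,\quad\sum_Gm_G\le3k.
\]
Fix a sequence $(v_i,r_i)_{i\le3k}$ admitting such a grouping. The pieces use disjoint levels. By supermultiplicativity and \eqref{eq:flip}, the probability that some path realizes the sequence is at most
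\[
\prod_ip(v_i,r_i)\le\prod_Gp(v,r-m_G)\le(t/s)^{3k}p(v,r)^k.
\]
There are at most $\binom{kt+3k}{3k}^3\le(t+3)^{9k}$ sequences. Therefore $p(kv,kr)^{1/k}\le s^{-3}(t+3)^{12}p(v,r)$, and we let $k\to\infty$.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $s<s_c$. There is $C_*=C_*(s)$ such that, whenever $n\ge3$ and $q,\eps\in(0,1)$ satisfy
\begin{equation}\label{eq:range}
nJ(q)\ge C_*(\eps^{-1}\ln n)^{112},
\end{equation}
we have
\[
\P\big(D_n^+\ge(1+\eps)qn\big)\le e^{-nJ(q)}<\P\big(D_n^-\ge(1-\eps)qn\big).
\]
\end{thm}

In particular, let $h_n/(\ln n)^{112}\to\infty$ and $h_n/n\to0$. For large $n$, the equation $nJ(q_n)=h_n$ has a unique solution in $(0,1)$. The least integer $W$ with $\P(D_n^+\ge W)\le e^{-h_n}$ is then $(1+o(1))q_nn$, and the same is true for $D_n^-$.

The second theorem uses only the lower inequality in the definition of the curvature power in \cite{HX}.

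\begin{thm}\label{thm:curv}
Let $s<s_c$ and $1<\kappa<\infty$. Assume that, for some $c_0>0$ and all $q$ near $0$,
\begin{equation}\label{eq:curv}
g_\perp(0)-g_\perp(q)\ge c_0|q|^\kappa.
\end{equation}
Then $J(q)\ge cq^{2\kappa-1}$ on $[0,1)$. Consequently,
\[
\P(D_n^+\ge W)\le\exp\Big(-c\,\frac{W^{2\kappa-1}}{n^{2\kappa-2}}\Big)
\qquad\text{for }W\ge Cn^{\frac{2\kappa-2}{2\kappa-1}}(\ln n)^{\frac{112}{2\kappa-1}}.
\]
\end{thm}

If \eqref{eq:curv} holds with $\kappa=1$, it holds with every $\kappa>1$. For $\kappa=2$, the cylinder of \cite{HX}, of width $n^{6/7}\sqrt{\ln n}$, is left with probability at most $\exp(-cn^{4/7}(\ln n)^{3/2})$, instead of $\exp(-cn^{1/7}\ln n)$.

\section{Proof of Main Results}\label{sec:proofs}

A geodesic may leave a cylinder because a tilted path is unusually heavy, or because all paths are unusually light. The main work for Theorem \ref{thm:main} is to show that the second cause is negligible, although the size of the fluctuations of $T$ is unknown.

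\subsection{Entropy, Sprinkling and Lower Deviations}

Fix $v\in\Z_+^2$ with $1\le t=|v|\le2n$, and a non-empty family $\Gamma$ of paths from $0$ to $v$. Let $X_\Gamma=\max_{\pi\in\Gamma}X(\pi)$, and let $\pi^*$ be a maximizer chosen by a fixed rule, with the origin removed. List the other vertices of the rectangle $[0,v]$ by increasing level. Let $\mathcal F_{u-}$ be generated by the weights listed before $u$, and $\mathcal F_u$ by these and $w(u)$. For a law $Q$ of the weights, put
\[
a_u=Q(w(u)=1\mid\mathcal F_{u-}),\qquad\rho_u=Q(u\in\pi^*\mid\mathcal F_u),\qquad V(Q)=\sum_u\E_Q\rho_u^2.
\]
The relative entropy of $Q$ with respect to $\P$ is $H(Q)=\sum_u\E_Q\,\mathrm{kl}(a_u)$, where $\mathrm{kl}(a)$ is the relative entropy of Bernoulli$(a)$ with respect to Bernoulli$(s)$. We use the standard facts
\begin{equation}\label{eq:ent}
2(a-s)^2\le\mathrm{kl}(a)\le\frac{(a-s)^2}{s(1-s)},\qquad\ln\E e^F=\sup_Q\big(\E_QF-H(Q)\big).
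\end{equation}

The next two lemmas replace convexity inequalities known for Gaussian weights \cite{Ch,PV}. The first uses Marton's sequential coupling \cite{Mar}.

\begin{lem}\label{lem:transport}
For every law $Q$ and every $\beta\ge0$,
\[
\E_QX_\Gamma-\E X_\Gamma\le\sqrt{\frac{V(Q)H(Q)}{2s}},\qquad
\ln\E e^{-\beta(X_\Gamma-\E X_\Gamma)}\le\frac{\beta^2V(\P)}{8s}.
\]
\end{lem}

\begin{proof}
Let $(Q_1,Q_2)$ be $(Q,\P)$ or $(\P,Q)$. From independent uniform variables $U_u$, build $w_i(u)=\mathbf 1\{U_u\le a_u^i\}$ in the listed order, where $a_u^i$ is the conditional probability under $Q_i$ given the past of $w_i$. Then $w_i$ has law $Q_i$, and
\[
X_\Gamma(w_1)-X_\Gamma(w_2)\le\sum_u\mathbf 1\{u\in\pi^*(w_1),\ w_1(u)=1,\ w_2(u)=0\}.
\]
Given the uniform variables up to and including $u$, the configuration $w_1$ has law $Q_1(\cdot\mid\mathcal F_u)$. Let $\rho_u^+$ be the value of $\rho_u$, for $Q_1$, when $w_1(u)=1$. The right side then has mean $\sum_u\E[\rho_u^+(a_u^1-a_u^2)_+]$.

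When $a_u^1>a_u^2$ we have $a_u^1\ge s$, because one of the two equals $s$. Moreover $\sum_u\E[a_u^1(\rho_u^+)^2]\le V(Q_1)$ and $\sum_u\E(a_u^1-a_u^2)^2\le H(Q)/2$. By Cauchy--Schwarz,
\[
\E_{Q_1}X_\Gamma-\E_{Q_2}X_\Gamma\le\sqrt{V(Q_1)H(Q)/(2s)}.
\]
The choice $Q_1=Q$ is the first claim. The choice $Q_1=\P$, with \eqref{eq:ent}, gives the second.
\end{proof}

Conversely, when $V(Q)$ is large, the passage time can be raised at a small cost in entropy.

\begin{lem}\label{lem:sprinkle}
Let $h\ge\ln n$, let $\P(A)\ge e^{-h}$, and let $Q=\P(\cdot\mid A)$. For $0\le\eta\le c/h^2$, there is a law $Q'$ with
\[
\E_{Q'}X_\Gamma\ge\E_QX_\Gamma+\eta V(Q)-1,\qquad H(Q')\le Ch+Ch^4\eta^2V(Q).
\]
\end{lem}

\begin{proof}
By \eqref{eq:hoef}, the rectangle contains a path of $R$ steps and weight $R$ with $\P$-probability at most $(t+1)^2(R+1)e^{-2(1-\gamma)^2R}$. Take $R=\lceil Ch\rceil$, so that the $Q$-probability of this event is at most $1/t$.

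For $\eta\le1/(2R^2)$, put $b_u=\eta\sum_{u'}\rho_{u'}$, summing over the listed vertices $u'$ with $u-u'\in\Z_+^2$ and $1\le|u-u'|\le R$. Each sum has at most $2R^2$ terms, and each $u'$ occurs in at most $2R^2$ sums. So $b_u\le1$ and $\sum_u\E_Qb_u^2\le4R^4\eta^2V(Q)$. Sample $w$ from $Q$ and then, independently at each $u$, set the weight to $1$ with probability $b_u$. Call the resulting law $Q'$.

The variable $b_u$ is $\mathcal F_{u-}$-measurable. Given the old and new weights before $u$, the new weight at $u$ therefore equals $1$ with probability $a_u+(1-a_u)b_u$. Convexity of $\mathrm{kl}$, \eqref{eq:ent} and $H(Q)\le h$ give
\[
H(Q')\le C\sum_u\E_Q\big[(a_u-s)^2+b_u^2\big]\le Ch+Ch^4\eta^2V(Q).
\]

Given $w$, the mean weight added to $\pi^*(w)$ is $\sum_{u\in\pi^*,\,w(u)=0}b_u$. Outside the exceptional event above, every vertex of $\pi^*$ but the last $R$ is followed on $\pi^*$, within $R$ steps, by a zero. The mean added weight is then at least $\eta(\sum_{u\in\pi^*}\rho_u-R)$. Finally $\sum_{u\in\pi^*}\rho_u$ is at most $t$ and has $Q$-mean $V(Q)$. So the mean gain is at least $\eta(V(Q)-R-1)\ge\eta V(Q)-1$.
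\end{proof}

Now fix $q\in(0,1)$ with $J(q)>0$. Since $I$ is convex and homogeneous, there is a linear form
\[
(v,r)\mapsto\mu j(v)+\lambda(r-\gamma|v|)-\Lambda|v|
\]
which lies below $I$ on $\mathcal C$ and equals it at the interior point $((1+q,1-q),2\gamma)$. Evaluate the form there and at $((1,1),2\gamma)$, $((1+q,1-q),0)$, $((1+q,1-q),2)$ and $((2,0),2\gamma)$. This gives
\begin{equation}\label{eq:plane}
J(q)=2(\mu q-\Lambda),\qquad0\le\Lambda<\mu q,\qquad0<\lambda\le C,\qquad\mu\le\frac C{1-q}.
\end{equation}
Summing over the $|v|+1$ possible values of $T(v)$, and using symmetry,
\begin{equation}\label{eq:mgf}
\E e^{\lambda X(v)}\le(|v|+1)e^{\Lambda|v|-\mu|j(v)|}.
\end{equation}
Split a path at a vertex of offset at least $b$ in absolute value, and apply \eqref{eq:mgf} to the two independent parts. For $1\le m\le n$, a union bound yields
\begin{multline}\label{eq:exit}
\P\big(\text{some path $\pi$ from $0$ to $(m,m)$ with $X(\pi)\ge x$ meets }\{|j|\ge b\}\big)\\
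\le(2n+1)^4e^{2m\Lambda-2\mu b-\lambda x}.
\end{multline}

The upper tail bound \eqref{eq:mgf} also controls the mean and the lower tail.

\begin{lem}\label{lem:typical}
Suppose that $\P(X_\Gamma\ge-1)\ge e^{-h}$ with $h\ge\ln n$, and let $S\ge\max(1,\Lambda t)$. Then, for all $\beta\ge0$,
\[
\ln\E e^{-\beta\lambda X_\Gamma}\le C\beta h^3\sqrt S+C\beta^2h^7S.
\]
\end{lem}

\begin{proof}
Let $Q$ and $Q'$ be as in Lemma \ref{lem:sprinkle}. By \eqref{eq:ent} and \eqref{eq:mgf}, $\lambda\E_{Q'}X_\Gamma\le H(Q')+S+\ln(t+1)$. Thus
\[
\lambda\E_QX_\Gamma+\lambda\eta V(Q)\le Ch+S+Ch^4\eta^2V(Q).
\]
Take $\eta=c\lambda/h^4$ with $c$ small, which is allowed since $\lambda\le C$. We get
\begin{equation}\label{eq:V}
\lambda^2V(Q)\le Ch^4\big(h+S+(-\lambda\E_QX_\Gamma)_+\big).
\end{equation}
For $Q=\P(\cdot\mid X_\Gamma\ge-1)$ this gives $\lambda^2V(Q)\le Ch^5S$. The first part of Lemma \ref{lem:transport} then shows that $\lambda\E X_\Gamma\ge-Ch^3\sqrt S$. Next, \eqref{eq:V} for $Q=\P$ gives $\lambda^2V(\P)\le Ch^7S$. The second part of Lemma \ref{lem:transport} finishes the proof.
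\end{proof}

Averaging over disjoint strips overcomes the logarithmic losses in this lemma.

\begin{prop}\label{prop:lower}
Assume \eqref{eq:range} with $C_*$ large, and $(1+\eps)q\le1$. Put $M=\mu qn$. Then
\[
\P\big(\lambda X((n,n))\le-\eps M\big)\le e^{-3M}.
\]
\end{prop}

\begin{proof}
Note that $M\ge nJ(q)/2$. Let $K=\lceil C_1\eps^{-2}(\ln n)^7\rceil$, where $C_1$ is large and is chosen before $C_*$. The constants $C$ below do not depend on $C_1$. Since $1-q\ge\eps/2$, \eqref{eq:plane} gives $\mu\le K$. Put $m=\lceil K/(\mu q)\rceil$ and $b=\lceil4K/\mu\rceil$. Then
\[
K\le\mu qm\le2K,\qquad b\le5qm,\qquad11K\le\frac M{2K}\le\frac nm\le\frac MK.
\]
Write $n=m_1+Nm+m_2$, with integers $N\ge0$ and $m_1,m_2\in[5Km,6Km]$.

For $1\le i\le K$, consider the following route to $(n,n)$. First go to $(m_1+ib,m_1-ib)$. Then cross $N$ blocks, each of displacement $(m,m)$, inside the strip $|j-2ib|<b$. End with the displacement $(m_2-ib,m_2+ib)$. Let $Y_i,B_{i,1},\dots,B_{i,N},Y_i'$ be the best centered weights of these parts. Then
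\begin{equation}\label{eq:routes}
X((n,n))\ge\frac1K\sum_iY_i+\frac1K\sum_{i,l}B_{i,l}+\frac1K\sum_iY_i'.
\end{equation}
The three sums are independent, and the $B_{i,l}$ are i.i.d.

By Proposition \ref{prop:neck}, $\P(X((m,m))\ge-1)\ge n^{-C}$. By \eqref{eq:exit}, paths leaving the strip contribute at most $(2n+1)^4e^{\lambda-4K}$, which is less than half of this bound. So Lemma \ref{lem:typical} applies to a block, with $h=C\ln n$ and $S=4K$.

For the two end parts, $ib\le qm_l$ and $m_lJ(q)\le2\mu qm_l\le24K^2$, for $l=1,2$. Since $J$ is even and non-decreasing on $[0,1)$, Proposition \ref{prop:neck} shows that Lemma \ref{lem:typical} applies to them with $h=CK^2$ and $S=24K^2$.

Apply Jensen's inequality to the first and last sums in \eqref{eq:routes}, and independence to the middle one. Since $N\le M/K$, for $\beta\ge1$ we find
\[
\ln\E e^{-\beta\lambda X((n,n))}\le C\beta^2K^{16}+CM\Big(\frac{\beta(\ln n)^3}{\sqrt K}+\frac{\beta^2(\ln n)^7}K\Big).
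\]
Take $\beta=5/\eps$. The second term is at most $M$ if $C_1$ is large. The first is then at most $M$ if $C_*$ is large. Markov's inequality concludes.
\end{proof}

For the lower bound in Theorem \ref{thm:main}, we need to know that a multiple of a typical fluctuation is not too costly. For large $n$, \eqref{eq:crude} lets us define $x_n$ by
\begin{equation}\label{eq:xn}
n\,\iota(x_n/n)=10\ln n,\qquad\text{and then}\qquad2\le x_n\le\sqrt{10n\ln n}.
\end{equation}

\begin{lem}\label{lem:multiple}
For $n$ large and $1\le L\le(1-\gamma)n/x_n$, we have $n\,\iota(Lx_n/n)\le CL^2(\ln n)^5$.
\end{lem}

\begin{proof}
Let $\Gamma$ consist of all paths to $(n,n)$, and let $Q=\P(\cdot\mid X_\Gamma\ge x_n-1)$. By Proposition \ref{prop:neck}, the conditioning event has probability at least $e^{-h}$, with $h=C\ln n$. As $\E X_\Gamma\le0$, Lemma \ref{lem:transport} gives $V(Q)\ge cx_n^2/\ln n$. Put $\eta=Lx_n/V(Q)$.

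If $\eta$ is too large for Lemma \ref{lem:sprinkle}, then $x_n\le CL(\ln n)^3$, and the claim follows from $\iota(a)\le Ca$. Otherwise that lemma gives $Q'$ with $\E_{Q'}X_\Gamma\ge Lx_n$ and $H(Q')\le CL^2(\ln n)^5$. Since $p\le e^{-I}$, we have $\E e^{n\iota(X_\Gamma/n)}\le2n+1$. By Jensen's inequality and \eqref{eq:ent},
\[
n\,\iota(Lx_n/n)\le\E_{Q'}\big[n\,\iota(X_\Gamma/n)\big]\le H(Q')+\ln(2n+1).\qedhere
\]
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Since $J(q)\le Cq$, condition \eqref{eq:range} forces $n\ge qn\ge cC_*(\eps^{-1}\ln n)^{112}$. This justifies all the largeness requirements below.

\smallskip\emph{Upper bound.} As $D_n^+\le n$, we may assume that $(1+\eps)q\le1$. Use \eqref{eq:exit} with $m=n$, $b=(1+\eps)qn$ and $x=-\eps M/\lambda$. By \eqref{eq:plane} and Proposition \ref{prop:lower},
\[
\P\big(D_n^+\ge(1+\eps)qn\big)\le e^{-3M}+(2n+1)^4e^{-nJ(q)-\eps M}.
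\]
This is at most $e^{-nJ(q)}$, because $M\ge nJ(q)/2$.

\smallskip\emph{Lower bound.} We plant a path through a distant midpoint, in such a way that any shortcut must be unusually heavy.

Let $F$ be the event that $X(u,v)\ge x_n$ for some $u\le v$ in $[0,n]^2$. With $t=|v-u|$, symmetry, subadditivity and $\iota(0)=0$ give, whenever $\gamma t+x_n\le t$,
\[
I(v-u,\gamma t+x_n)\ge I\big((t/2,t/2),\gamma t+x_n\big)\ge n\,\iota(x_n/n)=10\ln n.
\]
Hence $\P(F)\le(n+1)^4n^{-10}\le1/2$.

Choose a vertex $z$ of level $n$ whose offset $W$ lies in $[(1-\eps/2)qn-2,(1-\eps/2)qn]$. Put $n'=n-W/q\in[\eps n/2,n]$. Then
\[
\Big(z,\gamma n+\frac{5x_n}\eps\Big)=\frac W{2q}\big((1+q,1-q),2\gamma\big)+\frac{n'}2\Big((1,1),2\gamma+\frac{10x_n}{\eps n'}\Big).
\]
Use Proposition \ref{prop:neck}, subadditivity, and Lemma \ref{lem:multiple} with $L=20/\eps^2$. They give
\begin{equation}\label{eq:plant}
\P\big(X(z)\ge4x_n/\eps\big)\ge\exp\Big(-\frac{(1-\eps/2)nJ(q)}2-C\eps^{-4}(\ln n)^5\Big).
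\end{equation}

Let $\alpha=4x_n/(\eps qn)$, so that $\alpha W\le4x_n/\eps$. Write $j(\pi')$ for the change of offset along a path $\pi'$. Let $E$ be the event that some path from $0$ to $z$ satisfies $X(\pi')\ge\alpha j(\pi')$ for each of its final segments $\pi'$.

We bound $\P(E)$ by the classical cyclic shift argument. On the event in \eqref{eq:plant}, take a geodesic to $z$. The partial sums of $X-\alpha j$ along it end at a non-negative value. Cut it at a vertex $u$ where they are largest, and exchange the two pieces together with their weights. Every final segment of the new path has $X-\alpha j\ge0$. For fixed $u$, the two pieces use independent weights, so the exchange preserves probabilities. Summing over $u$,
\[
\P\big(X(z)\ge4x_n/\eps\big)\le(n+1)^2\,\P(E).
\]
Likewise, let $E'$ be the event that some path from $z$ to $(n,n)$ satisfies $X(\pi')\ge-\alpha j(\pi')$ for each of its initial segments. By symmetry, and cutting at a minimum of $X+\alpha j$, the same bound holds for $E'$. The events $E$ and $E'$ are independent. So \eqref{eq:plant} and \eqref{eq:range} give
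\[
\P(E\cap E')>2e^{-nJ(q)}.
\]

On $E\cap E'$, let $\pi$ be the concatenation of the two paths. Suppose that a geodesic $\sigma$ stays in $\{|j|<(1-\eps)qn\}$. Let $u$ be the last common vertex of $\pi$ and $\sigma$ before level $n$, and $v$ the first one after it. Their offsets are at most $W-\eps qn/4$. Hence $\pi$ has centered weight at least $x_n$ from $u$ to $z$, and at least $x_n$ from $z$ to $v$.

By optimality, $\sigma$ has centered weight at least $2x_n$ from $u$ to $v$. After its last step is removed, this segment has centered weight at least $x_n$, and none of its counted vertices is on $\pi$. Thus the increasing events $E\cap E'$ and $F$ are witnessed by disjoint sets of weights. By the van den Berg--Kesten inequality \cite{BK}, the probability of this is at most $\P(E\cap E')\P(F)$. Therefore
\[
\P\big(D_n^-\ge(1-\eps)qn\big)\ge\tfrac12\P(E\cap E')>e^{-nJ(q)}.\qedhere
\]
\end{proof}

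\subsection{Level Lines and Two Sources}

We turn to Theorem \ref{thm:curv}. From now on $\lambda\in(0,1]$ is a free parameter. Passage times from neighboring vertices can differ by a large amount, so we first pass to a model in which they cannot.

Let $B_{k,j}$, $k\ge1$, $j\in\Z$, be i.i.d.\ with $\P(B_{k,j}\ge a)=(1-s)^a$ for $a\in\Z_+$. Put $d(0)=2$ and $d(j)=|j|$ for $j\ne0$. For $|\theta|\le1/2$, define
\[
G_r^\theta(i)=\max_{j_0=i,\ j_1,\dots,j_r\in\Z}\ \sum_{k=1}^r\big[\theta(j_k-j_{k-1})-d(j_k-j_{k-1})-2B_{k,j_k}\big].
\]
Then $G_r^\theta\le0$, the process $i\mapsto G_r^\theta(i)$ is stationary, and $j\mapsto\theta j-d(j)$ is $\frac32$-Lipschitz.

\begin{lem}\label{lem:dual}
$G_r^\theta(0)$ has the law of $\max\{\theta j(v)-|v|:v\in\Z_+^2,\ T(v)\ge r\}$.
\end{lem}

\begin{proof}
Let $A_r=\{v\in\Z_+^2:T(v)\ge r\}$ and $A_r^+=(A_r+\mathbf e_1)\cup(A_r+\mathbf e_2)$. The latter is $A_r$ without its finitely many minimal elements. The set $A_{r+1}$ consists of the vertices $v\ge u$, for some $u\in A_r^+$ with $w(u)=1$. Given $A_r$, specifying $A_{r+1}$ amounts to requiring zeros on $A_r^+\setminus A_{r+1}$ and ones at the minimal elements of $A_{r+1}$. None of these vertices is in $A_{r+1}^+$. So, given $A_0,\dots,A_r$, the weights in $A_r^+$ are still i.i.d.

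Let $\ell_r(j)$ be the lowest level of $A_r$ at offset $j$, so that $\ell_0(j)=|j|$. At offset $i$, the set $A_r^+$ is a ray starting at level $1+\min_\pm\ell_r(i\pm1)$. The numbers of initial zeros on these rays are conditionally i.i.d., with the law of $B_{1,0}$. Hence $(\ell_r)$ has the law of the Markov chain
\[
\ell_{r+1}(j)=\min_i\big[1+\min_\pm\ell_r(i\pm1)+2B_{r+1,i}+|j-i|\big].
\]
Iterate this, using $1+\min_\pm|j\pm1|=d(j)$ and $|\theta|\le1$. The result is $\max_j(\theta j-\ell_r(j))=G_r^\theta(0)$.
\end{proof}

The next proposition says that two sources decorrelate at most diffusively in their separation. The idea of looking at two sources was prompted by the title of a draft discussed in \cite{Sp1}. The proof is an interpolation in the manner of Slepian's lemma.

\begin{prop}\label{prop:two}
There are $C_0,\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, $|\theta|\le1/2$ and $r,z\in\Z_+$,
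\[
\E e^{\lambda(G_r^\theta(0)+G_r^\theta(z))/2}\ge e^{-C_0\lambda^2z}\,\E e^{\lambda G_r^\theta(0)}.
\]
\end{prop}

Fix an integer $D_0$ with $2(1-s)^{D_0+1}/s\le se^{-2}/2$, and let $D=2D_0+4$. Let $\psi$ be the even $C^1$ function with
\[
\psi''(x)=-\frac1{2D}\ \ (|x|<D),\qquad\psi''(x)=\frac1D\ \ (D<|x|<2D),\qquad\psi(x)=\frac{|x|}2\ \ (|x|\ge2D).
\]
Then $|\psi'|\le1/2$ and $\psi(x)\ge|x|/2$. Put
\[
\Psi(x,y)=\exp\big(\lambda[(x+y)/2+\psi(x-y)]\big).
\]
This function is non-decreasing in each variable. It is at least $e^{\lambda(x\vee y)}$, with equality if $|x-y|\ge2D$, and this also defines it when an argument is $-\infty$. Almost everywhere,
\begin{equation}\label{eq:mixed}
\partial_x\partial_y\Psi=\big[\lambda^2(1/4-\psi'^2)-\lambda\psi''\big]\Psi\ge-\lambda\psi''(x-y)\Psi.
\end{equation}

\begin{lem}\label{lem:site}
Let $L,R\in[-\infty,\infty)$ and $|P_1-P_2|\le2$. Put $x_a=L\vee(P_1-2a)$ and $y_b=R\vee(P_2-2b)$. If $B,B'$ are independent copies of $B_{1,0}$, then $\E\Psi(x_B,y_{B'})\le\E\Psi(x_B,y_B)$.
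\end{lem}

\begin{proof}
Let $\nabla_{ab}$ be the integral of $\partial_x\partial_y\Psi$ over $[x_{a+1},x_a]\times[y_{b+1},y_b]$. These numbers are bounded, and telescoping gives
\[
\E\Psi(x_B,y_B)-\E\Psi(x_B,y_{B'})=\sum_{a,b\ge0}k_{ab}\nabla_{ab},\qquad k_{ab}=\mathrm{Cov}(\mathbf 1_{B>a},\mathbf 1_{B>b}).
\]
Here $0\le k_{ab}\le(1-s)^{(a\vee b)+1}$ and $k_{aa}\ge s(1-s)^{a+1}$.

On a rectangle of positive area, $|x-y|\le2|a-b|+4$. So \eqref{eq:mixed} gives $\nabla_{ab}\ge0$ when $|a-b|\le D_0$. Let $U_a$ be the area of the rectangle $(a,a)$, multiplied by $\lambda\Psi(x_a,y_a)/D$. Then $\nabla_{aa}\ge e^{-2}U_a/2$. For $b>a$, the rectangles $(a,b)$ and $(b,a)$ have no larger area than $(a,a)$, and $\Psi\le\Psi(x_a,y_a)$ on them. Thus $\nabla_{ab},\nabla_{ba}\ge-U_a$. The terms whose smaller index is $a$ therefore add up to at least
\[
U_a(1-s)^{a+1}\big[se^{-2}/2-2(1-s)^{D_0+1}/s\big]\ge0.\qedhere
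\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Omit $\theta$ from the notation. A \emph{profile} is a function $f:\Z\to[-\infty,\infty)$ which is finite on a finite set only. Put $G_r[f]=\max_i(f(i)+G_r(i))$ and $\tau f(i)=f(i+1)$. We claim that, for all profiles $f_1,f_2$,
\begin{equation}\label{eq:shift}
\E e^{\lambda(G_r[f_1]\vee G_r[f_2])}\le\E\Psi\big(G_r[f_1],G_r[\tau f_2]\big).
\end{equation}
This is clear for $r=0$. By stationarity it also holds if either profile is identically $-\infty$. Assume it for $r$, and let neither profile be identically $-\infty$.

The functions $\hat f_l(j)=\max_i[f_l(i)+\theta(j-i)-d(j-i)]$ are finite and $\frac32$-Lipschitz. We have $G_{r+1}[f_l]=\max_j(\hat f_l(j)-2B_{1,j}+\widetilde G(j))$, where $\widetilde G$ is a copy of $G_r$ independent of the first row. Fix $N$, and split $\Z\cap[-N,N]$ into $S_1=\{\hat f_1\ge\hat f_2\}$ and $S_2=\{\hat f_1<\hat f_2\}$. Let $f_l'=\hat f_l-2B_{1,\cdot}$ on $S_l$, and $f'_l=-\infty$ elsewhere. As $N\to\infty$,
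\[
\widetilde G[f_1']\vee\widetilde G[f_2']\uparrow G_{r+1}[f_1]\vee G_{r+1}[f_2].
\]
Conditioning on the first row, the induction hypothesis gives
\[
\E e^{\lambda(\widetilde G[f_1']\vee\widetilde G[f_2'])}\le\E\Psi\big(\widetilde G[f_1'],\widetilde G[\tau f_2']\big).
\]

The profiles $f_1'$ and $\tau f_2'$ use disjoint sets of first row variables. Both are finite at $j$ only if $j\in S_1$ and $j+1\in S_2$. In that case the Lipschitz property forces $|\hat f_1(j)-\hat f_2(j+1)|\le3/2$. At each such $j$ in turn, replace the variable $B_{1,j+1}$ in $\tau f_2'(j)$ by $B_{1,j}$. Condition on all the other variables, and apply Lemma \ref{lem:site} with $P_1=\hat f_1(j)+\widetilde G(j)$ and $P_2=\hat f_2(j+1)+\widetilde G(j)$. It shows that the mean of $\Psi$ does not decrease.

At the end, the two profiles have the joint law of restrictions of $\hat f_1-2B_{1,\cdot}$ and $\tau\hat f_2-2B_{1,\cdot}$. Since $\Psi$ is monotone, its mean is at most $\E\Psi(G_{r+1}[f_1],G_{r+1}[\tau f_2])$. Letting $N\to\infty$ proves \eqref{eq:shift}.

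Take $f_1$ equal to $a\in\R$ at the single site $0$, and $f_2$ equal to $0$ at the single site $z+1$. Use stationarity and $e^{\lambda(x\vee y)}+e^{\lambda(x\wedge y)}=e^{\lambda x}+e^{\lambda y}$. With $\Psi_0(x,y)=\Psi(x,y)-e^{\lambda(x\vee y)}$, we obtain
\[
\E e^{\lambda((G_r(0)+a)\wedge G_r(z+1))}\ge\E e^{\lambda((G_r(0)+a)\wedge G_r(z))}-\E\Psi_0\big(G_r(0)+a,G_r(z)\big).
\]
Integrate this against $e^{-\lambda a/2}\,da$. For $Y_z=\E e^{\lambda(G_r(0)+G_r(z))/2}$, the result is
\[
\frac4\lambda Y_{z+1}\ge\frac4\lambda Y_z-Y_z\int_\R\big(e^{\lambda\psi(x)}-e^{\lambda|x|/2}\big)\,dx\ge\Big(\frac4\lambda-C\lambda\Big)Y_z.
\]
Iterating in $z$ proves the proposition.
\end{proof}

\subsection{The Rate under Curvature}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:curv}}]
Let $Z_r(\lambda,\theta)=\E e^{\lambda G_r^\theta(0)}$. Restarting at the end of an optimal path shows that $Z_{r+r'}\ge Z_rZ_{r'}$. Hence
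\[
\phi(\lambda,\theta)=\lim_r\frac{\ln Z_r(\lambda,\theta)}{\lambda r}\le0
\]
exists, and $Z_r\le e^{\lambda r\phi}$. The function $\phi$ is even and convex in $\theta$, so it is non-decreasing in $|\theta|$. Put $u=\phi+1/\gamma$ and $\kappa'=\kappa/(\kappa-1)$. We shall show that $u(\lambda,\lambda)\le C\lambda^{\kappa'}$ for small $\lambda$.

\smallskip\emph{A first bound.} By concavity, \eqref{eq:curv} extends to $g(v)\le|v|(\gamma-c|j(v)/|v||^\kappa)$ for all $v\ne0$. So, for $0\le\theta\le1/2$ and $1/2\le\nu\gamma\le1$, Young's inequality gives $\theta j(v)+\nu g(v)\le|v|(\nu\gamma+C\theta^{\kappa'})$. By Lemma \ref{lem:dual} and \eqref{eq:hoef},
\[
Z_r\le\sum_{v\in\Z_+^2}e^{\lambda(\theta j(v)-|v|)}\,\E e^{\lambda\nu(T(v)-r)}\le e^{-\lambda\nu r}\sum_{v\in\Z_+^2}e^{-\lambda|v|(1-\nu\gamma-C(\theta^{\kappa'}+\lambda))}.
\]
Choose $\nu\gamma=1-2C(\theta^{\kappa'}+\lambda)$ if this is at least $1/2$. The sum then converges, so $\phi\le-\nu$. Otherwise use $\phi\le0$. In both cases,
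\begin{equation}\label{eq:first}
u(\lambda,\theta)\le C_2(\theta^{\kappa'}+\lambda).
\end{equation}

\smallskip\emph{Halving $\lambda$.} Put $K=8C_0$, and decrease $\lambda_0$ so that $\lambda_0\le1/4$ and $K\lambda_0\le1/4$. We claim that, for $\lambda\le\lambda_0$ and $0\le\theta\le1/4$,
\begin{equation}\label{eq:halve}
3u(\lambda,\theta)\le2u(\lambda/2,\theta)+u(\lambda,\theta+K\lambda).
\end{equation}
Write $G_r^\theta(i)=G^{\rm in}(i)\vee G^{\rm out}(i)$, where $G^{\rm in}(i)$ uses the paths with $|j_k-i|<z/2$ for all $k$, and $G^{\rm out}(i)$ uses the others. The variables $G^{\rm in}(0)$ and $G^{\rm in}(z)$ are independent. Proposition \ref{prop:two} and Cauchy--Schwarz thus give
\[
e^{-C_0\lambda^2z}Z_r(\lambda,\theta)\le Z_r(\lambda/2,\theta)^2+2\big(Z_r(\lambda,\theta)\,\E e^{\lambda G^{\rm out}(0)}\big)^{1/2}.
\]
Split a path at a step $k$ where $|j_k|\ge z/2$, and use the tilt $\theta\pm K\lambda$ on its first part. This gives
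\[
\E e^{\lambda G^{\rm out}(0)}\le r\,e^{\lambda r\phi(\lambda,\theta+K\lambda)}\sum_{|j|\ge z/2}e^{-K\lambda^2|j|}.
\]
Take $z=\lceil br\rceil$ with $b>0$, and let $r\to\infty$. With $\Delta=u(\lambda,\theta+K\lambda)-u(\lambda,\theta)\ge0$, we get
\[
u(\lambda,\theta)-C_0\lambda b\le\max\big\{u(\lambda/2,\theta),\ u(\lambda,\theta)+\Delta/2-2C_0\lambda b\big\}.
\]
If $C_0\lambda b>\Delta/2$, the second entry is smaller than the left side. Letting $C_0\lambda b\downarrow\Delta/2$ proves \eqref{eq:halve}.

\smallskip\emph{A maximum principle.} Let $A=\kappa'2^{\kappa'-1}K$ and $C_3=C_2\vee(4^{\kappa'}/\gamma)$, and put $\bar u(\lambda,\theta)=C_3(\theta+A\lambda)^{\kappa'}$. With $y=\lambda/(\theta+A\lambda)\le1/A$,
\[
2(1-Ay/2)^{\kappa'}+(1+Ky)^{\kappa'}\le(2-Ay)+(1+Ay)=3.
\]
So $\bar u$ satisfies the reverse of \eqref{eq:halve}. Also $u\le1/\gamma\le\bar u$ for $\theta\ge1/4$. Consequently
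\[
\mathcal E(\lambda)=\sup_{0\le\theta\le1/2}\big(u(\lambda,\theta)-\bar u(\lambda,\theta)\big)_+
\]
satisfies $3\mathcal E(\lambda)\le2\mathcal E(\lambda/2)+\mathcal E(\lambda)$. By iteration and \eqref{eq:first}, $\mathcal E(\lambda)\le\mathcal E(2^{-k}\lambda)\le C_22^{-k}\lambda$ for every $k$. Hence $u\le\bar u$, and $u(\lambda,\lambda)\le C\lambda^{\kappa'}$ for $\lambda\le\lambda_0$.

\smallskip\emph{Conclusion.} By Lemma \ref{lem:dual} with $\theta=\lambda$ and Markov's inequality,
\[
p(v,r)\le\exp\big(\lambda|v|-\lambda^2j(v)+\lambda r\phi(\lambda,\lambda)\big)\qquad(r\ge1).
\]
By homogeneity and continuity, the corresponding linear lower bound on $I$ holds at $((1+q,1-q),2\gamma)$. It reads
\[
J(q)\ge2\lambda^2q-2\gamma\lambda u(\lambda,\lambda)\ge2\lambda^2q-C\lambda^{1+\kappa'}.
\]
Taking $\lambda=cq^{\kappa-1}$ with $c$ small gives $J(q)\ge c^2q^{2\kappa-1}$. For $W\le n$, the bound on $D_n^+$ follows from Theorem \ref{thm:main} with $\eps=1/2$ and $q=2W/(3n)$. For $W>n$ it is trivial.
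\end{proof}

\section{Concluding Remarks}\label{sec:end}

All paths between two given vertices have the same length. So the geodesics of directed first passage percolation for $w$ are the last passage geodesics for $1-w$. Both theorems therefore hold for directed Bernoulli first passage site percolation with $1-s<s_c$, where $g$ and $J$ are computed from $1-w$. In that range they improve \cite[Theorem 4.1]{HX}. Our proofs use the independence of the weights, and say nothing about longest common subsequences.

The assumption $\gamma<1$ is essential in Lemma \ref{lem:sprinkle}. Since the hypothesis of \cite{HX} fails for $s>s_c$, the only parameter which their main theorem may cover and ours do not is $s=s_c$. The power $112$ has not been optimized.

Theorem \ref{thm:main} reduces the concentration of geodesics, in its range of probabilities, to the behavior of $J$ near $0$. The KPZ prediction is $J(q)=\Theta(q^3)$. Theorem \ref{thm:curv} gives the lower half of this when $\kappa=2$. We do not prove the upper half, nor, without an assumption on $g$, that $J(q)>0$ for all small $q>0$.

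\begin{thebibliography}{99}

\bibitem{AB} P.~Agarwal and R.~Basu. Sharp deviation bounds for midpoint and endpoint of geodesics in exponential last passage percolation. arXiv:2405.18056.

\bibitem{ABGS} T.~Alberts, R.~Basu, S.~Groathouse and X.~Shen. Large deviations of geodesic midpoint fluctuations in last-passage percolation with general i.i.d.\ weights. arXiv:2502.00942.

\bibitem{Al} K.~S. Alexander. Approximation of subadditive functions and convergence rates in limiting-shape results. \emph{Ann. Probab.} 25 (1997).

\bibitem{Alon} N.~Alon. Splitting necklaces. \emph{Adv. Math.} 63 (1987).

\bibitem{BSS} R.~Basu, V.~Sidoravicius and A.~Sly. Rotationally invariant first passage percolation: Breaking the $n/\log n$ variance barrier. arXiv:2604.01214.

\bibitem{BK} J.~van den Berg and H.~Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22 (1985).

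\bibitem{Bu} D.~Burago. Periodic metrics. \emph{Adv. Soviet Math.} 9 (1992).

\bibitem{Ch} W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions. Preprint, 2023.

\bibitem{HX} C.~Houdr\'e and C.~Xu. Concentration of geodesics in directed Bernoulli percolation. arXiv:1607.02219.

\bibitem{JRS} C.~Janjigian, F.~Rassoul-Agha and T.~Sepp\"al\"ainen. Differentiability of the shape function in the planar corner growth model. arXiv:2611.33433.

\bibitem{Jo} K.~Johansson. Transversal fluctuations for increasing subsequences on the plane. \emph{Probab. Theory Related Fields} 116 (2000).

\bibitem{Ma} J.~B. Martin. Limiting shape for directed percolation models. \emph{Ann. Probab.} 32 (2004).

\bibitem{Mar} K.~Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6 (1996).

\bibitem{NP} C.~M. Newman and M.~S.~T. Piza. Divergence of shape fluctuations in two dimensions. \emph{Ann. Probab.} 23 (1995).

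\bibitem{PV} G.~Paouris and P.~Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46 (2018).

\bibitem{Sp1} M.~Spece. A strict inequality for the time constant of planar random metrics, with an application to proposed variance bounds of order $n^{2/3}$. arXiv:2612.45403.

\bibitem{Sp2} M.~Spece. On the equivalence of uniform curvature and usefulness in planar first-passage percolation. arXiv:2612.47192.

\end{thebibliography}
\end{document}
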